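# Asymptotically sharp power bounds for monotone multiple tests of one-sided null-hypotheses based on jointly normal estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For two one-sided null-hypotheses, the signed Wald intersection test can be much more Bahadur efficient than the minimum p-value test. We determine how much of such a gain can reach the individual hypotheses. We consider a fixed number of jointly normal estimators with standardized effects $z_j$ and a known, positive definite correlation matrix $(\rho_{ij})$.

Every procedure with strong family-wise error control and power nondecreasing in the effects must, when testing $H_j$, pay the multiplicity adjustment of a weighted minimum p-value test of the hypotheses with $z_i\le\rho_{ij}z_j$. This bound applies when the unadjusted power is at least one half, up to a factor in the level that tends to one with the sample size. A procedure using only pairwise signed Wald tests attains it asymptotically at each fixed alternative. At a fixed level and alternative, the type 2 error of the closed signed Wald procedure divided by that of the closed minimum p-value procedure tends either to one or to infinity. For vanishing levels we also characterize the attainable sample size costs of all procedures, monotone or not.

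## 1 Introduction

A confirmatory trial with several endpoints supports a claim about an endpoint only when the corresponding null-hypothesis is rejected under family-wise type 1 error control. The closure principle (Marcus et al., 1976) builds such procedures from tests of intersection hypotheses, which makes it natural to look for more powerful intersection tests.

Pipper, Nordland and Holst (2025) propose the signed Wald test for this purpose. For two hypotheses with correlation $\rho$, they show that its Bahadur slope exceeds that of the minimum p-value test exactly when $z_{min}>\rho z_{max}$, by a factor of up to $2/(1+\rho)$. This comparison concerns the intersection. It leaves open what is gained for the individual hypotheses, and whether another procedure could gain more.

Existing optimality results address particular criteria. Lehmann et al. (2005) prove maximin properties of stepwise procedures. They use a stronger form of monotonicity than ours, assume exchangeability beyond two hypotheses, and send the remaining effects to $-\infty$. Rosset et al. (2022), Heller et al. (2023) and Dubey and Huo (2026a) optimize a chosen power objective for two hypotheses or in exchangeable models. Closest to our setting, Li and Dong (2026) solve a minimax regret problem for two nonnegatively correlated normal statistics and monotone procedures. They also parametrize alternatives by the offset $z_i-\rho z_j$.

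It is known that a non-consonant closed procedure can be replaced by a consonant one without loss (Romano et al., 2011). In a sequential model with independent streams, Dubey and Huo (2026b) point out that pooling evidence can at most remove the multiplicity penalty of an individual hypothesis.

In this paper we determine how much of that penalty can be removed, for any fixed number of normal statistics with any known positive definite correlation matrix. The answer is governed by the sets

$$I_j(z)=\{i: z_i\le\rho_{ij}z_j\}.$$

In large samples, a monotone procedure must adjust $H_j$ for the hypotheses in $I_j(z)$ as a weighted minimum p-value test does, and it need not adjust for any others. The lower bound has an explicit error term that is uniform in the level. It therefore covers both a fixed level such as $0.025$ and the Bahadur limit.

The comparison of the two intersection tests is then reversed by closure. Fix the level and the alternative. If $I_j(z)=\{j\}$, the closed signed Wald and closed minimum p-value procedures have asymptotically equal type 2 errors for $H_j$. Otherwise the signed Wald procedure is worse by a factor that grows exponentially in $\sqrt n$.

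Section 2 gives the setup. Section 3 derives the basic inequality for two hypotheses, and Section 4 treats the general case. Section 5 considers vanishing levels. Section 6 relates the results to the FLOW trial, and Section 7 contains a discussion.

## 2 Setup and notation

Let $\hat\theta_j$, $j=1,\ldots,J$, be estimators with covariance matrix $\Sigma/n$, where $J\ge2$, and let $\delta_j$ be the margins. Put $X_j=\sqrt n(\hat\theta_j-\delta_j)/\sqrt{\Sigma_{jj}}$ and $z_j=(\theta_j-\delta_j)/\sqrt{\Sigma_{jj}}$. Throughout we work in the model

$$X\sim\mathcal N(\mu,R),\qquad \mu=\sqrt n\,z\in\mathbb R^J,\qquad H_j:\mu_j\le0,$$

where $R=(\rho_{ij})$ is known and positive definite. This is the normal approximation underlying the p-values and slopes of Pipper et al. (2025).

Let $0<\alpha<1/2$, $\bar\Phi=1-\Phi$ and $t=\bar\Phi^{-1}(\alpha)$. A procedure has *level* $\alpha$ if, for every $\mu$, it rejects some true hypothesis with probability at most $\alpha$. It may be randomized and may depend on $n$.

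Let $q_j(\mu)$ be the probability that $H_j$ is not rejected. The procedure is *monotone* if each $q_j$ is nonincreasing in every coordinate of $\mu$. This holds whenever raising a test statistic never removes a rejection. In particular, it holds for the closures of weighted minimum p-value tests and of weighted signed Wald tests.

We define the *effective critical value* $T_j(\mu)$ by

$$q_j(\mu)=\Phi\{T_j(\mu)-\mu_j\}.$$

A *table* is a collection of critical values $\tau_j(I)\in(-\infty,\infty]$, indexed by $j\in I\subseteq\{1,\ldots,J\}$, that is nondecreasing in $I$. Its *size* is

$$\max_I P_0\{X_j>\tau_j(I)\text{ for some }j\in I\}.$$

Each $I$ thus carries a weighted minimum p-value test based on the joint distribution (Xi et al., 2017). Monotonicity in $I$ is the condition of Hommel et al. (2007).

Next, let $\|x\|^2=x^\top R^{-1}x$ and $H_I=\{\mu:\mu_i\le0\text{ for }i\in I\}$, and let $D_I(x)$ be the distance from $x$ to $H_I$. The signed Wald statistic for $H_I$ is $D_I(X)^2$. The function $D_I$ is convex, positively homogeneous, and nondecreasing both in $I$ and in each coordinate.

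Let $r_j$ be the $j$th column of $R$. The residual $U_j=X-X_jr_j$ is independent of $X_j$, and its law depends only on $\mu-\mu_jr_j$. If $\nu_j=0$, then

$$dP_{\nu+mr_j}/dP_\nu=\exp(mX_j-m^2/2).\tag{1}$$

By the Neyman–Pearson lemma, a level $\alpha$ procedure therefore has $T_j(\mu)\ge t$ whenever $\mu_j>0$.

For $x_j>0$, the unique point of $H_j$ nearest to $x$ is $x-x_jr_j$. The set $I_j(x)$ lists the hypotheses that are true at this point. Hence

$$D_K(x)\ge x_j\ \text{ for }j\in K,\quad\text{with equality if and only if }K\subseteq I_j(x).\tag{2}$$

Finally, the normal hazard $h=\varphi/\bar\Phi$ is increasing and satisfies $x\le h(x)\le x+\min(1,1/x)$ for $x\ge0$. Integration gives, for $x,y\ge0$,

$$\bar\Phi(x+y)\le e^{-xy-y^2/2}\bar\Phi(x),\qquad \bar\Phi(x-y)\le e^{(x+1)y}\bar\Phi(x),\qquad \sqrt{2\log(1/\alpha)}\le t+2.\tag{3}$$

## 3 A power bound for two hypotheses

Consider any level $\alpha$ procedure for $J=2$ at the alternatives $m_1r_1$ and $m_2r_2$, where $m_1,m_2>0$. These lie on the boundary $z_{min}=\rho z_{max}$. Take finite numbers $\tau_j\ge T_j(m_jr_j)$, let $\psi$ indicate that at least one hypothesis is rejected, and put

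$$Y_j=\exp\{m_j(X_j-\tau_j)\},\qquad Y_j^*=Y_j\,1(Y_j\le1).$$

At $m_jr_j$, the expectation of $1-\psi$ is at most $q_j$, which is at most the probability that $X_j\le\tau_j$. By (1), this says that

$$E_0\{(1-\psi)Y_j\}\le E_0Y_j^*.$$

We add these inequalities to $E_0\psi\le\alpha$ and use $\psi+(1-\psi)y\ge\min(1,y)$ to obtain

$$E_0\min\Big(1,\sum_jY_j\Big)-E_0\sum_jY_j^*\le\alpha.\tag{4}$$

Next note that any $k$ nonnegative numbers $Y_j$ satisfy

$$1\Big(\max_jY_j>1\Big)-\min\Big(1,\sum_jY_j\Big)+\sum_jY_j^*\le\sum_{i\ne j}1(Y_i>1/k)\,Y_j^*,\tag{5}$$

where the last sum runs over ordered pairs. To see this, let $Y_i$ be the largest number. If $Y_i>1$, the left side equals $\sum_{j:j\ne i}Y_j^*$. If $Y_i\le1$, it equals $(\sum_jY_j-1)_+$. This vanishes unless $Y_i>1/k$, and it never exceeds $\sum_{j:j\ne i}Y_j^*$.

Combining (4) and (5), we conclude that

$$P_0(X_1>\tau_1\text{ or }X_2>\tau_2)\le\alpha+\sum_{i\ne j}E_0\{1(Y_i>1/2)Y_j^*\}.\tag{6}$$

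The effective critical values of an arbitrary procedure thus form a valid minimum p-value test, up to a remainder.

The remainder can be small at ordinary design values. For $\rho=0$, $m_1=m_2=m$ and $\tau_1=\tau_2=\tau$, it equals

$$2\,\bar\Phi\{\tau-(\log 2)/m\}\,e^{m^2/2-m\tau}\,\Phi(\tau-m).$$

With $\alpha=0.025$, $m=3.5$ and $\tau=2.22$, the left side of (6) is $0.0262$ and the right side is $0.0258$. So no procedure has power $0.900$ for the false hypothesis at both $(3.5,0)$ and $(0,3.5)$. The closed minimum p-value procedure has power at least $0.896$ there, and the unadjusted test has power $0.938$.

## 4 Power bounds in the general case

### 4.1 The lower bound

Let $\sigma=\min_{i\ne j}(1-\rho_{ij}^2)^{1/2}$ and $B=J^4/\sigma$. Fix a set $I$, a vector $\nu$ that vanishes on $I$, and numbers $m_j\ge m\ge\max(t,1)$. Take $\tau_j\ge T_j(\nu+m_jr_j)$ for $j\in I$, and discard any index with $\tau_j=\infty$.

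Let $\psi$ indicate that some $H_j$ with $j\in I$ is rejected. The derivation of (4) applies unchanged under $P_\nu$, where $(X_j)_{j\in I}$ has the same law as under $P_0$. It remains to bound the expectation of the right side of (5).

The conditional density of $X_j$ given $X_i$ is at most $1/\sigma$, so

$$E_\nu(Y_j^*\mid X_i)\le\frac1\sigma\int_{-\infty}^{\tau_j}e^{m_j(x-\tau_j)}dx\le\frac1{\sigma m}.$$

Since $\tau_i\ge t$ and $(t+1)/m\le2$, (3) gives

$$P_\nu(Y_i>1/J)\le\bar\Phi\{t-(\log J)/m\}\le J^2\alpha.$$

There are fewer than $J^2$ ordered pairs. Every level $\alpha$ procedure therefore satisfies

$$P_0(X_j>\tau_j\text{ for some }j\in I)\le\alpha(1+B/m).\tag{7}$$

Now suppose that the procedure is monotone, and define

$$\tau_j(I)=\inf\{T_j(\mu):\ \mu_j\ge m,\ I\subseteq I_j(\mu)\}.$$

The set of such $\mu$ contains $mr_j$ and shrinks as $I$ grows, so $\tau$ is a table.

To bound its size, fix $I$ and choose one such vector $\mu^{(j)}$ for each $j\in I$. Write $\mu^{(j)}=\nu^{(j)}+m_jr_j$ with $m_j=\mu^{(j)}_j$. Then $\nu^{(j)}_i\le0$ for $i\in I$. Define $\nu_i=0$ for $i\in I$ and $\nu_i=\max_{j\in I}\nu_i^{(j)}$ otherwise.

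The vector $\nu+m_jr_j$ dominates $\mu^{(j)}$ and has the same $j$th coordinate. Monotonicity gives $T_j(\nu+m_jr_j)\le T_j(\mu^{(j)})$, so (7) holds with $\tau_j=T_j(\mu^{(j)})$. Its left side is continuous in the critical values, and we may pass to the infima. We have proved the following.

**Theorem 1.** *For every monotone level $\alpha$ procedure and every $m\ge\max(t,1)$, there is a table $\tau$ of size at most $\alpha(1+B/m)$ such that*

$$q_j(\mu)\ge\Phi\{\tau_j(I_j(\mu))-\mu_j\}\qquad\text{for all }j\text{ and all }\mu\text{ with }\mu_j\ge m.$$

Note that a single table serves all hypotheses and all these alternatives.

### 4.2 Attaining the bound with pairwise signed Wald tests

For the rest of Section 4, fix $z$ and $j$ with $z_j>0$, put $\mu=\sqrt n z$, and assume $\mu_j\ge t$. The letter $c$ denotes a positive constant that may change between displays. Unless $\alpha$ is declared fixed, $c$ and the meaning of "large $n$" depend only on $z$ and $R$.

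Suppose that $j\in K\not\subseteq I_j(z)$. By (2), $D_K(\mu)=(1+\gamma)\mu_j$ for a constant $\gamma>0$. Convexity gives $D_K(X)\ge D_K(\mu)+e^\top R^{-1}(X-\mu)$ for some $e$ with $\|e\|=1$, and the last term is standard normal. For any given sequence $a_n=o(\sqrt n)$ and large $n$, (3) then yields

$$P_\mu\{D_K(X)\le t+a_n\}\le\bar\Phi(\mu_j-t+\gamma\mu_j/2)\le e^{-cn}\Phi(t-\mu_j).\tag{8}$$

Such intersections can thus be rejected with a very small part of $\alpha$. We use this in a preliminary step, in the spirit of Berger and Boos (1994). Given a table $\tau$ of size at most $(1-1/n)\alpha$, let

$$\hat I_j=\{j\}\cup\big\{i\ne j:\ D_{\{i,j\}}(X)^2\le2\log(nJ^2/\alpha)\big\}.$$

The *screened procedure* rejects $H_j$ when $X_j>\tau_j(\hat I_j)$. It is monotone, because raising $X$ shrinks $\hat I_j$.

To check its level, consider any mean vector and let $I_0$ be the set of true hypotheses. For a pair within $I_0$, the signed Wald statistic is bounded by a $\chi^2_2$ variable. It exceeds the screening threshold with probability at most $\alpha/(nJ^2)$. Outside an event of probability at most $\alpha/n$, we therefore have $I_0\subseteq\hat I_i$ for all $i\in I_0$. A false rejection then requires $X_i>\tau_i(I_0)$ for some $i\in I_0$, which has probability at most $(1-1/n)\alpha$.

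For the power, (3) bounds the square root of the screening threshold by $t+2+\{2\log(nJ^2)\}^{1/2}$. By (8), the event $\hat I_j\not\subseteq I_j(z)$ has probability at most $e^{-cn}\Phi(t-\mu_j)$. Outside that event, $X_j>\tau_j(I_j(z))$ suffices for rejection. Since all entries of the table are at least $t$, we obtain the converse of Theorem 1.

**Theorem 2.** *For every table of size at most $(1-1/n)\alpha$, the screened procedure is monotone and has level $\alpha$. For fixed $z$ with $z_j>0$ and large $n$,*

$$q_j(\mu)\le(1+e^{-cn})\,\Phi\{\tau_j(I_j(z))-\mu_j\},$$

*uniformly over such tables and over all levels with $t\le\mu_j$.*

To combine the two theorems, let $\alpha\le1/4$ and take $m=\max(t,n^{1/4})$. Every monotone level $\alpha$ procedure is then matched by one screened procedure of level $\alpha\{1+O(n^{-1/4})\}$. At each fixed $z$ with $\sqrt n z_j\ge t$, the type 2 error of the latter for $H_j$ is eventually at most $1+e^{-cn}$ times that of the former. To this accuracy, signed Wald tests of three or more hypotheses add nothing.

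### 4.3 Comparison of the two closed procedures at a fixed level

Let $s_I$ and $d_I$ be the upper $\alpha$-quantiles of $D_I(X)$ and $\max_{i\in I}X_i$ under $P_0$. Both are nondecreasing in $I$ and equal $t$ for singletons. The Gaussian concentration bound $P_0(\|X\|>\sqrt J+y)\le e^{-y^2/2}$ and (3) give $s_I\le t+2+\sqrt J$.

By (2), the set $\{D_I>d_I\}$ contains $\{\max_{i\in I}x_i>d_I\}$. If $|I|\ge2$, it also contains a neighborhood of $(d_I,\ldots,d_I)$, so its probability exceeds $\alpha$. Hence $s_I>d_I$ for $|I|\ge2$. For example, two independent endpoints at $\alpha=0.025$ have $s_I=2.353$ and $d_I=2.239$.

Put $I=I_j(z)$ and consider the closed signed Wald procedure with equal weights. If $X_j>s_I$, every $H_K$ with $j\in K\subseteq I$ is rejected. The other intersections involving $j$ are covered by (8).

Conversely, suppose that $X_j\le s_I$ and $U_j\in H_I$. Then either $X_j\le0$ or, by (2), $D_I(X)=X_j\le s_I$. In both cases $H_j$ is not rejected. By independence of $X_j$ and $U_j$,

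$$P_\mu(U_j\in H_I)\,\Phi(s_I-\mu_j)\le q_j^{SW}(\mu)\le(1+e^{-cn})\,\Phi(s_I-\mu_j).\tag{9}$$

The mean of $U_j$ lies in $H_I$, so the first factor is at least $P_0(U_j\in H_I)>0$. It is at least $1-e^{-cn}$ if $z_i\ne\rho_{ij}z_j$ for all $i\ne j$.

We next fix $\alpha$ and turn to the closed minimum p-value procedure. If $X_j>d_I$, every $H_K$ with $j\in K\subseteq I$ is rejected. Failure to reject any other $H_K$ implies $D_K(X)\le d_K\|(1,\ldots,1)\|$, which is a constant. By (8),

$$q_j^{min}(\mu)\le(1+e^{-cn})\,\Phi(d_I-\mu_j).\tag{10}$$

For $\mu_j\ge s_I$, (3) gives $\Phi(d_I-\mu_j)\le e^{-(\mu_j-s_I)(s_I-d_I)}\Phi(s_I-\mu_j)$. Moreover, both type 2 errors are at least $\Phi(t-\mu_j)$. We conclude as follows.

**Theorem 3.** *Fix $\alpha$ and $z$ with $z_j>0$, put $I=I_j(z)$, and let $n\to\infty$. If $I=\{j\}$, then $q_j^{SW}/q_j^{min}\to1$. Otherwise $s_I>d_I$ and, for large $n$,*

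$$q_j^{SW}/q_j^{min}\ge c\,\exp\{(s_I-d_I)z_j\sqrt n\}\longrightarrow\infty.$$

For two hypotheses and the stronger endpoint, the first case is exactly the region $z_{min}>\rho z_{max}$ in which the signed Wald intersection test has the larger slope.

### 4.4 The role of monotonicity

We now show that Theorem 1 needs monotonicity. Let $d'_I$ be $d_I$ computed at level $(1-1/n)\alpha$, and put $a=n^{1/4}$. Reject $H_j$ when $X_j>d'_{\tilde I_j}$, where

$$\tilde I_j=\{i:|X_i-\rho_{ij}X_j|\le4a\}.$$

This set is independent of $X_j$.

For any mean vector, let $N=\{i:-a\le\mu_i\le0\}$. By (3), a true hypothesis outside $N$ is rejected with probability at most $\alpha e^{-a^2/2}$. For $i,l\in N$, the variable $X_l-\rho_{li}X_i$ has absolute mean at most $2a$ and variance at most one. Thus $P(X_i>t,\ N\not\subseteq\tilde I_i)\le\alpha Je^{-2a^2}$. Any other false rejection implies $\max_{i\in N}X_i>d'_N$. The procedure therefore has level $\alpha$ for large $n$.

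Suppose that $z_i\ne\rho_{ij}z_j$ for all $i\ne j$. Then $\tilde I_j=\{j\}$ except with probability $e^{-cn}$. We have $d'_{\{j\}}-t=O(1/n)$ and $d'_I-t=O(1)$ for every $I$, so independence and (3) give

$$q_j(\mu)\le\big\{e^{O(n^{-1/2})}+e^{-cn+O(\sqrt n)}\big\}\Phi(t-\mu_j)=\{1+o(1)\}\Phi(t-\mu_j).$$

Without monotonicity, multiplicity is thus asymptotically free outside finitely many hyperplanes. However, this procedure can reject one hypothesis because another endpoint looks worse. Objections like those of Perlman and Wu (1999) apply to it.

## 5 Sample size costs as the level tends to zero

We measure the loss due to multiplicity by the *cost*

$$C_j(\mu)=\mu_j^2-\{\mu_j-T_j(\mu)+t\}_+^2.$$

The unadjusted test matches the power of the procedure with $C_j/z_j^2$ fewer subjects. This is a deficiency in the sense of Hodges and Lehmann (1970). In this section $\alpha\to0$ and $\mu_j=t+b$ for a fixed $b\ge0$, so the unadjusted power is $\Phi(b)$. We treat $n$ as continuous.

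### 5.1 Fixed alternatives

Fix $z$ with $z_j>0$. Then $n$ is of order $t^2$, and errors $e^{-cn}$ in the power are negligible. If $T_j-t=O(t^{-1}\log t)$, then $C_j=T_j^2-t^2+o(1)$.

For $i\ne l$, considering $X_i+X_l$ gives

$$P_0(X_i>x,\ X_l>x)\le\bar\Phi\big(x\sqrt{2/(1+\rho_{il})}\big).\tag{11}$$

The Bonferroni inequalities therefore yield $\bar\Phi(d_I)\sim\alpha/|I|$, and hence $d_I^2-t^2\to2\log|I|$. The same holds for $d'_I$.

For $|I|=k$, the statistic $D_I^2$ is at most the unrestricted $\chi_k^2$ Wald statistic, with equality on a cone of positive probability. Radius and direction are independent under $P_0$, so $\alpha$ is of exact order $s_I^{k-2}e^{-s_I^2/2}$. It is also of exact order $t^{-1}e^{-t^2/2}$, and $s_I/t\to1$. Thus $s_I^2-t^2=2(k-1)\log t+O(1)$.

Finally, suppose that no other effect equals $z_j$. Except with probability $e^{-cn}$, the minimum p-value test rejects every intersection that contains a larger effect, and $X_j$ is the largest statistic in every other intersection involving $j$. Its closure then rejects $H_j$ exactly when $X_j>d_{\{i:z_i\le z_j\}}$. Together with Theorem 2 and (9), this proves the following.

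**Corollary 4.** *Suppose that $z_j>0$ and $z_i\notin\{z_j,\rho_{ij}z_j\}$ for all $i\ne j$. Put $k=|I_j(z)|$. As $\alpha\to0$ with $\mu_j=t+b$, the costs are:*

| Procedure | Cost $C_j$ |
|---|---|
| Closed signed Wald | $(k-1)\log\log(1/\alpha)+O(1)$, and $o(1)$ if $k=1$ |
| Closed minimum p-value | $2\log\#\{i:z_i\le z_j\}+o(1)$ |
| Screened, with table $d'_I$ | at most $2\log k+o(1)$ |

The screened procedure is asymptotically at least as good as both closed procedures. Its cost cannot be lowered for all hypotheses at once. Indeed, a table of size $\alpha\{1+o(1)\}$ has, for each $I$, an entry with $\tau_j(I)^2\ge t^2+2\log|I|-o(1)$, and Theorem 1 applies. Logarithmic deficiencies of likelihood ratio tests of a single multiparameter hypothesis go back to Kallenberg (1978).

### 5.2 A uniform characterization for all procedures

Theorem 2 is pointwise in $z$. We finish with a result that is uniform in the alternative and does not assume monotonicity.

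A *weight system* consists of measurable functions $w_j\ge0$ such that

$$\sum_{j:\,\nu_j=0}E_\nu w_j(U_j)\le1\qquad\text{for every }\nu\in\mathbb R^J.\tag{12}$$

For $\nu_j=0$, put $\Gamma_j^w(\nu)=-2E_\nu\log w_j(U_j)\in[0,\infty]$ and $C_j[\nu]=C_j(\nu+(t+b)r_j)$. The following is proved in Appendix A.

**Theorem 5.** *There are constants $A$ and $\alpha_0>0$, depending only on $R$ and $b$, such that the following holds for $\alpha<\alpha_0$ with $\eta=(\log t)^2/t$.*

*(i) For every level $\alpha$ procedure there is a weight system $w$ with $C_j[\nu]\ge\Gamma^w_j(\nu)-A\eta$ for all $j$ and all $\nu$ with $\nu_j=0$.*

*(ii) For every weight system $w$ there is a level $\alpha$ procedure with $C_j[\nu]\le\Gamma^w_j(\nu)+A\eta$ for all such $j$ and $\nu$.*

The procedure in (ii) is a Bonferroni procedure with e-values as weights, as in Ignatiadis et al. (2024). Conditioning on $U_j$ follows Matthes and Truax (1967) and Fithian and Lei (2022). Theorem 5 shows that these procedures asymptotically exhaust what is possible. It also shows that their sample size cost is determined by the expected logarithm of the weight, the growth criterion of Grünwald et al. (2024).

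As a consequence, Bonferroni cannot be dominated locally. Suppose that $\limsup C_j[0]\le2\log J$ for every $j$, and take $w$ from (i). With $f(x)=x-1-\log x\ge0$, (12) gives $\sum_jE_0f(Jw_j)\to0$. Hence $Jw_j\to1$ in probability under $P_0$, and also under each fixed $P_\nu$. When $\nu_j=0$, the bound $E_\nu w_j\le1$ makes $\log^+(Jw_j)$ uniformly integrable. We conclude that $\liminf C_j[\nu]\ge2\log J$ for every such fixed $\nu$.

## 6 Application

The FLOW estimates reported by Pipper et al. (2025) correspond to $z=(0.050,0.092,0.106)$, with $\rho_{12}=-0.08$, $\rho_{13}=0.24$ and $\rho_{23}=0.95$. Treating these as true values gives $I_1=\{1\}$, $I_2=\{2\}$ and $I_3=\{2,3\}$.

In the normal model at a fixed level, both closed procedures are then asymptotically as good as unadjusted tests for $H_1$ and $H_2$. For the composite endpoint $H_3$, the signed Wald procedure eventually has the larger type 2 error.

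Their third simulation study uses effects $(0.032,2.7,3.23)$. Up to rounding, this is $0.003$ times the third column of their $\Sigma$. The alternative thus lies on the ray through $r_3$, where $I_3=\{1,2,3\}$ and (7) constrains even non-monotone procedures. In line with this, their powers for $H_3$ at $n=1000$ nearly coincide: $0.8055$ for the signed Wald procedure and $0.8027$ for the minimum p-value procedure. For $H_2$, where $I_2=\{2\}$, they report $0.7291$ and $0.6871$. Theorem 3 is a limit statement and does not exclude such finite sample gains.

## 7 Discussion

The condition $z_{min}>\rho z_{max}$ arose from a comparison of two particular intersection tests. In the normal model it marks a limit for every monotone procedure: another endpoint can be left out of the adjustment for $H_j$ when $z_i>\rho_{ij}z_j$, and otherwise it must share the level with $H_j$. At a fixed level, the closed minimum p-value procedure already achieves this asymptotically. As the level vanishes, the closed form signed Wald test for pairs is enough to achieve it.

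Our results concern individual claims. Where rejecting an intersection is itself of interest, the Bahadur advantage of the signed Wald test remains. We have kept $J$ and $R$ fixed, and the constant $B$ is crude. We have not treated estimation of $\Sigma$ or large deviations of non-normal estimators. A natural question is whether the hypotheses that are true at the Kullback–Leibler projection onto $H_j$ play the role of $I_j(z)$ in those models.

## A Proof of Theorem 5

Throughout, $t$ is large, $m=t+b$ and $p_j=\bar\Phi(X_j)$. All error terms depend only on $R$ and $b$.

### A.1 The cost of a weighted test

Let $t^{-2}\le v(U_j)\le t^3$. Write the test $p_j\le\alpha v(U_j)$ as $X_j\ge t+\Delta$, so that $-\log v=\int_t^{t+\Delta}h(x)\,dx$. The bounds on $h$ give

$$\Delta=O(t^{-1}\log t),\qquad t\Delta=-\log v+O(\eta/t).$$

The power at $\nu+mr_j$ is $E_\nu\Phi(b-\Delta)$. Taylor expansion of $\Phi$ and $\Phi^{-1}$ yields $T_j-t=E_\nu\Delta+O(\eta/t)$. Hence

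$$C_j[\nu]=-2E_\nu\log v(U_j)+O(\eta).\tag{13}$$

Changing this power by $O(t^{-2})$ changes the cost by $O(1/t)$.

For a weight system $w$, define

$$\tilde w_j=(1-1/t)\min(w_j,t^2)+1/(Jt).$$

This is again a weight system, and $1/(Jt)\le\tilde w_j\le t^2$.

### A.2 The lower bound

Choose $\gamma<1$ larger than $\{(1+\rho_{il})/2\}^{1/2}$ for all $i\ne l$. Let $A_j$ be the event that $H_j$ is rejected and $X_j>\gamma t$. The second Bonferroni inequality and (11) give, for every $\nu$,

$$\sum_{j:\,\nu_j=0}P_\nu(A_j)\le\alpha(1+t^{-2}).$$

Put $g_j(u)=\int P(A_j\mid X=u+xr_j)\varphi(x)\,dx$. When $\nu_j=0$, we have $E_\nu g_j(U_j)=P_\nu(A_j)$. So $w_j=g_j/\{\alpha(1+t^{-2})\}$ defines a weight system.

Apply the Neyman–Pearson lemma conditionally on $U_j$. It shows that the power of the procedure at $\nu+mr_j$ is at most that of the test $p_j\le g_j(U_j)$, plus $\Phi(\gamma t-m)=O(t^{-2})$.

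By Markov's inequality, $w_j\le t^2$ except with probability $t^{-2}$. When $w_j\le t^2$, we have $g_j\le\alpha(1+2/t)\tilde w_j$. The power is thus at most that of the test with weight $(1+2/t)\tilde w_j$, plus $O(t^{-2})$. Since cost is nonincreasing in power, (13) proves (i) with the system $\tilde w$.

### A.3 The construction

Given $w$, put $F_j(\mu)=E_\mu\tilde w_j(U_j)$ and $M=Jt^3$, so that $\tilde w_j/F_j\le M$. The derivative of $\log F_j$ in a direction $e$ with $\|e\|=1$ is $E_\mu(G\tilde w_j/F_j)$, where $G=e^\top R^{-1}(X-\mu)$ is standard normal.

By Jensen's inequality under the density $\tilde w_j/F_j$, this derivative is at most $\lambda^{-1}\log(Me^{\lambda^2/2})$ for every $\lambda>0$. Thus $\log F_j$ is Lipschitz with constant $\ell=\sqrt{2\log M}$.

Let $L=\max\{\|x\|:\max_i|x_i|\le1\}$ and $\kappa=1-2\ell L/t$. Reject $H_j$ when

$$p_j\le\alpha\kappa\,\tilde w_j(U_j).$$

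All critical values exceed $t/2$. By (3), a true $H_j$ is rejected with probability at most $\alpha\kappa e^{-t|\mu_j|/2}F_j(\mu)$.

For $y\ge0$, setting all coordinates of $\mu$ in $[-y,0]$ to zero moves $\mu$ by at most $Ly$. The Lipschitz bound and (12) then give

$$\sum_{j:\,-y\le\mu_j\le0}F_j(\mu)\le e^{\ell Ly}.$$

Integrating against the density $(t/2)e^{-ty/2}$ on $y\ge0$ yields

$$\sum_{j:\,\mu_j\le0}e^{-t|\mu_j|/2}F_j(\mu)\le1/\kappa.$$

The expected number of false rejections is therefore at most $\alpha$, so the procedure has level $\alpha$.

Finally, $\log\tilde w_j\ge\log w_j-w_j/t^2+\log(1-1/t)$, while $E_\nu w_j\le1$ and $\log\kappa=O(\eta)$. Applying (13) with $v=\kappa\tilde w_j$ proves (ii). ∎
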